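\documentclass[10pt]{article}
\usepackage[inner=2cm,outer=2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}
\allowdisplaybreaks

\begin{document}
\sloppy

\title{Limits on Tracking a Gauss--Markov Source by\\ Finite-Horizon Cheap Talk with a Biased Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how well a decoder can track a Gauss--Markov source in a Nash equilibrium of $N$-stage quadratic cheap talk. The source noise is nondegenerate, and the encoder has a constant bias and does not observe the decoder's actions. If the source matrix has spectral radius $\rho>1$ and the bias lies outside a certain proper subspace, the least equilibrium distortion is $\rho^N$ up to polynomial factors. This is the square root of the distortion without communication, however small the bias is, and one message sent at mid-horizon attains it. We also give a spectral condition that is necessary for bounded distortion per stage, and sufficient when the source matrix and the noise covariance are diagonal. For a scalar source with coefficient $g$ and nonzero bias, the condition is $-1\le g<1$. For the random walk $g=1$ with nonzero bias, the least total distortion among equilibria with convex bins has exact order $N^{5/3}$ when public randomization is available.
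\end{abstract}

\section{Introduction}

A basic question of networked control is when an unstable linear system can be tracked from a sensor's messages. For a cooperative sensor, data-rate theorems show that a channel of large enough finite rate suffices \cite{TM,NE}. A strategic sensor imposes a limit of its own. Crawford and Sobel \cite{CS} showed that a biased encoder must quantize in equilibrium, even over a perfect channel. Their quantizers can be made finer as the bias shrinks, so one might expect a small bias to act like a high data rate. We show that over a finite horizon this is false: any nonzero bias forces exponentially large distortion for an unstable scalar source.

We use the multi-stage {\it cheap talk} game of Sar{\i}ta\c{s}, Y\"uksel and Gezici \cite{SYG}. The source is
\[
m_0=0,\qquad m_k=Gm_{k-1}+\Sigma^{1/2}v_k\in\R^d,\qquad k=1,\dots,N,
\]
where $\Sigma$ is positive definite and the $v_k$ are independent standard Gaussian vectors. For $d=1$ we write $G=g$ and $\Sigma=\sigma^2$. At stage $k$ the encoder sends a message $x_k=\gamma^e_k(m_{[1,k]},x_{[1,k-1]})\in\R^d$, and the decoder takes an action $u_k=\gamma_k^d(x_{[1,k]})$. As in \cite{SYG}, the encoder does not see the actions. For a commonly known bias $b\in\R^d$, the costs are
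\[
J^e=\E\Big[\sum_{k=1}^N\|m_k-u_k-b\|^2\Big],\qquad J^d=\E\Big[\sum_{k=1}^N\|m_k-u_k\|^2\Big].
\]
A pair of Borel policies is a {\bf Nash equilibrium} if neither player can lower his cost by changing only his own policy. We call $J^d$ the {\it distortion}. In the {\it babbling} equilibrium, messages are constant and ignored.

The encoder may randomize privately. We also allow {\it public randomization}: both players may condition on independent uniform variables, one of which is announced at the start of each stage. Our lower bounds hold with or without these devices. Among our constructions, only Theorem~\ref{thm:walk}(ii) uses randomization.

Let $\F_k$ be the public information and $\G_k$ the encoder's information at the end of stage $k$, and put $e_k=m_k-u_k$. Actions do not affect later messages, so every Nash equilibrium satisfies
\begin{equation}\label{eq:centroid}
\E[e_k\mid\F_k]=0,\qquad J^e=J^d+N\|b\|^2 .
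\end{equation}
The players therefore rank equilibria in the same way. Our subject is
\[
D_N^*=\inf\{J^d:\text{Nash equilibria of the $N$-stage game}\}.
\]
We call the source {\it trackable} if $D_N^*=O(N)$.

\subsection{Literature Review}

For scalar Markov sources, \cite{SYG} proves that the last stage of a Nash equilibrium is quantized. It also proves that Stackelberg equilibria, in which the encoder commits, reveal the source and so have zero distortion. It leaves open how much the earlier stages of a Nash equilibrium can convey. Quantization alone cannot settle this, since Golosov et al.\ \cite{GSTW} construct fully revealing equilibria for a constant source in a related model with observed actions.

For finite irreducible Markov chains and patient players, repetition can greatly improve communication \cite{RSV,MS}. Jain \cite{Jain} obtains such a result without feedback on actions, for uniform equilibria and a class of finite chains. For i.i.d.\ states and unobserved actions, Kuvalekar, Lipnowski and Ramos \cite{KLR} reduce the repeated game to cheap talk with capped money burning (see also \cite{AB}). Persistent Gaussian sources have been studied under commitment in \cite{FTL,SAB,Ball}. We know of no earlier bound on the growth of equilibrium distortion for an unstable source without commitment.

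Several ingredients of our proofs are known. The first step of Lemma~\ref{lem:identity} is the dynamic envelope formula of mechanism design \cite{PST}. That a small lie along an unstable mode is hard to detect and has a large effect is familiar from false data injection \cite{MoS}. Static distortion of order $|b|$ appears for bounded sources in \cite{CS,Dilme}, and the splitting of a static Gaussian vector game into scalar games appears in \cite{KGY}. For the random walk, we pay for present messages with lost future communication, as in \cite{KLR}. The matching lower bound adapts the argument by extremal continuation values of \cite{APS} to persistent private information.

\subsection{Contributions}

\begin{itemize}
\item[(i)] A source can be trackable only if the vectors $\sum_{j<n}(G^T)^jb$ are bounded in $n$. This is also sufficient when $G$ and $\Sigma$ are diagonal (Theorem~\ref{thm:lower} and Corollary~\ref{cor:track}).
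\item[(ii)] If $G$ has spectral radius $\rho>1$, then $(D_N^*)^{1/N}\to\rho$ for all $b$ outside a proper subspace, in every dimension. Babbling gives $\rho^2$. A deterministic equilibrium with a single message attains the optimal exponent (Theorem~\ref{thm:sqrt}).
\item[(iii)] For a scalar random walk with $b\ne0$ and large $N$, every equilibrium with convex bins has distortion at least a constant times $|b|^{2/3}\sigma^{4/3}N^{5/3}$. With public randomization, this order is attained (Theorem~\ref{thm:walk}).
\end{itemize}

\section{Multi-Stage Cheap Talk with a Gauss--Markov Source}

In this section, $c$ and $C$ denote positive constants that may depend on $(G,\Sigma,b)$ but not on $N$. Our lower bounds come from one deviation: the encoder behaves as if a single noise vector had been slightly different. Ruling it out forces his realized cost to be correlated with the noise.

\begin{lem}\label{lem:identity}
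Fix a Nash equilibrium and $0\le k<N$. Let $a_{k+1},\dots,a_N\in\R^d$ satisfy $\sum_i\|a_i\|^2=1$, let $S=\sum_i a_i^Tv_i$, and let $\chi:\R\to\R$ be odd, bounded and Lipschitz. Then
\begin{equation}\label{eq:identity}
\E\Big[\chi(S)\sum_{j>k}\|e_j-b\|^2\,\Big|\,\F_k\Big]
=2\,\E\Big[\sum_{j>k}H_j^T(e_j-b)\,\Big|\,\F_k\Big],
\qquad H_j=\sum_{i=k+1}^j\theta_i\,G^{j-i}\Sigma^{1/2}a_i ,
\end{equation}
where $\theta_i=\E[\chi'(S_i)\mid v_{k+1},\dots,v_i]$ for some standard normal variables $S_i$.
\end{lem}

\begin{proof}
Fix $i>k$, condition on $\G_{i-1}$, and put $B_j=G^{j-i}\Sigma^{1/2}$. Define
\[
F(y)=\E\Big[\sum_{j\ge i}\|e_j-b\|^2\,\Big|\,v_i=y\Big],\qquad
Q(y)=\E\Big[\sum_{j\ge i}B_j^T(e_j-b)\,\Big|\,v_i=y\Big].
\]
After seeing $v_i=y$, the encoder can follow his policy as if $v_i$ were $y+\delta$. The true source at stage $j$ is then the pretended one minus $B_j\delta$. He can do this on any measurable set of histories. Hence, almost surely, for all rational $\delta$ and almost all $y$,
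\[
F(y)\le F(y+\delta)-2\delta^TQ(y+\delta)+\sum_{j\ge i}\|B_j\delta\|^2 .
\]
Integrate against a nonnegative test function and let $\delta\to0$ along each coordinate axis from both sides. This gives $\nabla F=2Q$ in the weak sense. Since $Q$ is square integrable under the Gaussian measure, so is $F$, by the Poincar\'e inequality.

Put $\Xi(y)=\E[\chi(S)\mid v_i=y]$. The Gaussian covariance representation \cite{BGH} states that, for functions in the Gaussian Sobolev space $W^{1,2}$,
\[
\Cov\big(F(v_i),\Xi(v_i)\big)=\E\big[\nabla F(v_i)^T\nabla\Xi\big(tv_i+\sqrt{1-t^2}\,v'\big)\big].
\]
Here $t$ is uniform on $[0,1]$, $v'$ is standard Gaussian, and they are independent of each other and of the game. Let $S_i$ be $S$ with $v_i$ replaced by $tv_i+\sqrt{1-t^2}\,v'$. Then $S_i$ is standard normal, and the right side equals $2\E[\theta_ia_i^TQ(v_i)]$.

The centered variables $\Xi(v_i)$ are the martingale increments of $\chi(S)$, which has mean zero. Costs incurred before stage $i$ are orthogonal to the $i$-th increment. Summing over $i$ gives \eqref{eq:identity}.
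\end{proof}

\subsection{Trackability under Nash Equilibria}

Write $b=\sum_\lambda b^{(\lambda)}$ according to the complex generalized eigenspaces of $G^T$, and define
\[
b_n=\sum_{j=0}^{n-1}(G^T)^jb,\qquad \rho_b=\max\{|\lambda|:b^{(\lambda)}\ne0\},
\]
with $\rho_0=0$. The vector $b_n$ measures the encoder's gain from a small lie that persists for $n$ stages.

\begin{thm}\label{thm:lower}
For all sufficiently large $N$, the following hold.
\begin{itemize}
\item[(i)] If $\rho_b>1$, then $D_N^*\ge c\,\rho_b^N/\sqrt N$.
\item[(ii)] If $\sup_n\|b_n\|=\infty$, then $D_N^*\ge c\,N^{3/2}/\sqrt{\log N}$.
\end{itemize}
\end{thm}

\begin{proof}
Fix an equilibrium and vectors $a_i$ as in Lemma~\ref{lem:identity}, with $k=0$. Set
\[
s=\sum_{i=1}^N b_{N-i+1}^T\Sigma^{1/2}a_i,\qquad
\Lambda=2+\sum_{i=1}^N\Big(\sum_{j=i}^N\|G^{j-i}\Sigma^{1/2}a_i\|^2\Big)^{1/2}.
\]
Let $\chi$ be the projection onto $[-A,A]$, where $A=2\sqrt{\log\Lambda}$. Then
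\[
\E[(1-\theta_i)^2]\le\PP(|S_i|>A)\le \exp(-A^2/2)=\Lambda^{-2}.
\]
If every $\theta_i$ were replaced by $1$, the right side of \eqref{eq:identity} would equal $-2s$, because $\E[e_j]=0$. By Cauchy--Schwarz, the replacement changes it by at most $2\sqrt{J^e}$. The left side has absolute value at most $AJ^e$. Thus $s\le J^e\sqrt{\log\Lambda}+\sqrt{J^e}$. For $s\ge3$, this and \eqref{eq:centroid} give
\begin{equation}\label{eq:master}
J^d\ge\frac{s}{2\sqrt{\log\Lambda}}-N\|b\|^2 .
\end{equation}

(i) Take $a_i$ proportional to $\Sigma^{1/2}b_{N-i+1}$. Then
$s=(\sum_{n\le N}b_n^T\Sigma b_n)^{1/2}\ge c\|b_N-b_{N-1}\|=c\|(G^T)^{N-1}b\|\ge c\rho_b^N$,
while $\log\Lambda=O(N)$. Apply \eqref{eq:master}.

(ii) By (i), we may assume $\rho_b\le1$. For $\lambda\neq1$, the $\lambda$-component of $b_n$ is $(I-G^T)^{-1}(I-(G^T)^n)b^{(\lambda)}$, with the inverse taken on that eigenspace. It is unbounded only if $|\lambda|=1$ and the polynomial $n\mapsto\lambda^{-n}(G^T)^nb^{(\lambda)}$ is nonconstant. For $\lambda=1$, the component is itself a polynomial in $n$. So unboundedness implies $\|b_n\|\ge cn$ for large $n$.

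Let $\Pi$ be the real spectral projection of $G$ for the eigenvalues of modulus at most one, so that $\Pi^Tb_n=b_n$. Take $a_i$ proportional to $\Sigma^{-1/2}\Pi b_{N-i+1}$. Then $s\ge c(\sum_{n\le N}\|b_n\|^2)^{1/2}\ge cN^{3/2}$. Powers of $G$ grow at most polynomially on the range of $\Pi$, so $\log\Lambda=O(\log N)$. Apply \eqref{eq:master}.
\end{proof}

\begin{cor}\label{cor:track}
If the source is trackable, then $\sup_n\|b_n\|<\infty$. The converse holds, with deterministic policies, when $G$ and $\Sigma$ are diagonal. In particular, a scalar source with $b\ne0$ is trackable if and only if $-1\le g<1$.
\end{cor}

\begin{proof}
Necessity is Theorem~\ref{thm:lower}(ii). In the diagonal case the coordinates are independent and the costs add, so a product of scalar equilibria is an equilibrium. A coordinate with zero bias can be revealed. Any other coordinate has $-1\le g<1$. If $|g|<1$, babbling has distortion $O(N)$.

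If $g=-1$, let the encoder report $m_k$ when $N-k$ is odd and send a constant otherwise. After a report $x_k$, the decoder plays $u_k=x_k$ and $u_{k+1}=-x_k$; before the first report he plays $0$. The encoder's expected cost over the two stages is
\[
(m_k-x_k-b)^2+(x_k-m_k-b)^2+\sigma^2=2(m_k-x_k)^2+2b^2+\sigma^2 .
\]
So truthful reporting is optimal, and the distortion is at most $N\sigma^2$.
\end{proof}

\begin{rem}
The proof of Lemma~\ref{lem:identity} is unchanged if messages pass through a noisy channel with feedback and the encoder pays a nonnegative cost for his channel inputs. One adds that cost to $F$ and to the left side of \eqref{eq:identity}. Hence the bounds of Theorem~\ref{thm:lower} also hold for the encoder's total cost in every Nash equilibrium, affine or not, of the Gaussian signaling game of \cite[Section 3]{SYG} with the present source.
\end{rem}

\subsection{Multi-Stage Game with an Unstable Source}

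To match Theorem~\ref{thm:lower}(i), we need a bound for the single-stage game. Its proof is in Appendix~\ref{app:static}.

\begin{lem}\label{lem:static}
There is an absolute constant $C_0$ such that single-stage cheap talk with source $\mathcal N(0,\sigma^2)$ and bias $\beta$ has a deterministic equilibrium with distortion at most $C_0|\beta|\sigma$.
\end{lem}

Let $\rho$ be the spectral radius of $G$. The equality $\rho_b=\rho$ holds for all $b$ outside a proper subspace. For $d=1$, it holds for every $b\ne0$.

\begin{thm}\label{thm:sqrt}
Suppose that $\rho_b=\rho>1$. For all sufficiently large $N$,
\[
c\,N^{-1/2}\rho^N\le D_N^*\le C\,N^{2d-2}\rho^N .
\]
The upper bound is met by a deterministic equilibrium in which the encoder communicates only at stage $\lceil N/2\rceil$.
\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, let
\[
k=\lceil N/2\rceil,\qquad n=N-k+1,\qquad P=\sum_{j=0}^{n-1}(G^j)^TG^j,\qquad \Gamma_j=\Cov(m_j).
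\]
All messages other than $x_k$ are constant and ignored. The decoder plays $0$ before stage $k$, and plays $G^ju$ at stage $k+j$, where $u$ depends on $x_k$. Given $m_k$, the encoder's expected cost from stage $k$ on is, up to a constant,
\[
\|P^{1/2}(m_k-u)-P^{-1/2}b_n\|^2 .
\]
Choose an orthogonal $O$ with $OP^{1/2}\Gamma_kP^{1/2}O^T=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$. In the coordinates $OP^{1/2}m_k$, we have $d$ independent scalar games, whose biases are the entries of $\beta=OP^{-1/2}b_n$. Play the equilibrium of Lemma~\ref{lem:static} in each. The encoder then best responds, and every action is a conditional mean, so this is an equilibrium of the $N$-stage game.

Since $\sum_i\beta_i^2\sigma_i^2=b_n^T\Gamma_kb_n$, its distortion satisfies
\[
J^d\le\sum_{j<k}\tr\Gamma_j+\sum_{j<n}\tr\Gamma_j+C_0\sqrt d\,\big(b_n^T\Gamma_kb_n\big)^{1/2}.
\]
The first sum is the error before the message, and the second is due to the noise after it. As $\|G^j\|\le C(j+1)^{d-1}\rho^j$ and $\rho>1$, each of the three terms is at most $CN^{2d-2}\rho^N$.
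\end{proof}

The babbling distortion is $\sum_{j\le N}\tr\Gamma_j=\rho^{2N+O(\log N)}$. Under the assumption of Theorem~\ref{thm:sqrt}, equilibrium communication can therefore halve the exponent and can do no more. Commitment, in contrast, gives zero distortion \cite{SYG}.

\section{Multi-Stage Cheap Talk with a Random Walk Source}

We now take $d=1$ and $g=1$. Babbling has distortion of order $N^2$, and Theorem~\ref{thm:lower} gives a lower bound of order $N^{3/2}/\sqrt{\log N}$ when $b\neq0$. We determine the exact order within the class of equilibria that extends the static Crawford--Sobel partitions.

An equilibrium has {\it convex bins} if, after every public history, $x_k$ is a function of $m_k$ whose level sets are intervals. These may be single points or unbounded. The class includes history-dependent quantizers, full revelation, and combinations of the two.

\begin{thm}\label{thm:walk}
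There are absolute constants $c,C>0$ with the following property. Let $d=1$, $g=1$ and $b\neq0$, and let $N$ be sufficiently large in terms of $|b|/\sigma$.
\begin{itemize}
\item[(i)] Every Nash equilibrium with convex bins, with or without public randomization, satisfies
\[
J^d\ge c\,|b|^{2/3}\sigma^{4/3}N^{5/3}.
\]
\item[(ii)] With public randomization, some Nash equilibrium with convex bins satisfies
\[
J^d\le C\,|b|^{2/3}\sigma^{4/3}N^{5/3}.
\]
\end{itemize}
\end{thm}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. The following heuristic explains the exponent. Suppose that the encoder reports every $T$ stages. The silence costs about $\sigma^2T^2$ per report. A lie of typical size $\sigma\sqrt T$ that is kept up to the end gains about $|b|N\sigma\sqrt T$, and this gain must be offset by destroying as much future value. The two losses balance at $T\approx(|b|N/\sigma)^{2/3}$, and the total is then about $\sigma^2NT$.

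\section{Concluding Remarks}

We found the optimal growth exponent of equilibrium distortion for unstable sources with generic bias, an exact trackability criterion for diagonal sources, and the optimal order for a random walk under convex bins and public randomization. The finite horizon and the unobserved actions are both used in the proofs. We do not know whether boundedness of $b_n$ suffices for trackability without diagonality, or what the exponent is in general when $\rho_b<\rho$. For the random walk, it remains open whether nonconvex bins can improve on $N^{5/3}$, and whether that order can be reached without public randomization.

\appendix

\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

Throughout the appendices, $c$ and $C$ are absolute constants, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

By scaling and symmetry, take $\sigma=1$ and $\beta\ge0$. Full revelation handles $\beta=0$ and babbling handles $\beta\ge1$, so let $0<\beta<1$. By \cite[Theorem 4]{KSGLY}, a log-concave source with support $\R$ has an equilibrium with $K$ bins for every $K$ and every bias. Denote the source by $m$, the edges by $t_1<\dots<t_{K-1}$, the centroids by $u_1,\dots,u_K$, and the error by $e$. Put $l_i=u_i-t_{i-1}$ and $r_i=t_i-u_i$. Indifference at $t_i$ reads
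\[
r_i=l_{i+1}+2\beta .
\]

\paragraph{The right tail.} For $t>0$, the law of $m-t$ given $m>t$ is stochastically dominated by an exponential law of mean $1/t$. Since $r_1\ge2\beta$, the mirror image of this fact gives $t_1\ge-1/(2\beta)$. Every bin has length at least $2\beta$, so we can choose $K$ with $t_{K-1}\ge\beta^{-1/2}$. Then $l_K\le\sqrt\beta$.

Consider a bin of finite length $\ell$ contained in $[1,\infty)$. Comparison with the exponential density of rate one gives $l_i\le1-\ell/(\exp(\ell)-1)$. Hence
\[
r_i-l_i\ge\ell\coth(\ell/2)-2\ge c\min(\ell^2,1)\ge c\,l_i^2 .
\]
So $l_i+cl_i^2\le l_{i+1}+2\beta$, and downward induction gives $l_i\le C\sqrt\beta$ for these bins. It follows that $r_i\le C\sqrt\beta$ whenever $1\le t_i<\infty$. The bin with $t_{i-1}<1\le t_i$ has $u_i\le(1+t_i)/2$, that is, $u_i-1\le r_i$. Thus $|e|\le C\sqrt\beta$ on $[1,t_{K-1}]$. Exponential domination on the last bin then gives
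\begin{equation}\label{eq:fourth}
\E[e^4;\,m>1]\le C\beta^2 .
\end{equation}

\paragraph{The rest of the line.} By indifference, $V=e^2-2\beta e$ is a continuous function of $m$. It satisfies $V'=2(e-\beta)$ inside the bins, and $\E[V]=\E[e^2]$. Let $\psi=\Phi/\phi$ on $(-\infty,1]$ and $\psi=\psi(1)$ on $(1,\infty)$. This function is positive and nondecreasing, so $\E[\psi(m)e]\ge0$, by conditioning on the bin. Gaussian integration by parts gives
\[
\E[V(\psi'-m\psi)]=-\E[\psi V']\le2\beta\psi(1).
\]
Now $\psi'-m\psi$ equals $1$ for $m<1$ and $-m\psi(1)$ for $m>1$. By \eqref{eq:fourth} and Cauchy--Schwarz,
\[
\E[e^2]\le2\beta\psi(1)+\E\big[V(1+m\psi(1));\,m>1\big]\le C\beta .
\]
\hspace*{\fill}$\square$

\section{Proof of Theorem~\ref{thm:walk}(i)}\label{app:lower}

By scaling, take $\sigma=1$. Fix an equilibrium with convex bins and a large even integer $T$. We first show that accurate tracking makes the current source value weakly dependent on its past, given the public history. We then apply Lemma~\ref{lem:identity} at a history whose continuation is nearly the best possible.

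Let $t_i^-\le t_i^+$ be the endpoints of the bin reported at stage $i$, and let $\mu_i$ be the law of $m_i$ given $\F_i$. Each $\mu_i$ is a point mass or the normalized restriction of $\mu_{i-1}*\phi$ to an interval, so it is log-concave. Messages depend only on the current source value and the public history. Therefore, given $\F_n$, the reversed sequence $m_n,m_{n-1},\dots$ is a Markov chain, and its transition from $m_{i+1}=y$ to $m_i$ is
\[
K_i(y,dx)\propto\phi(y-x)\,\mu_i(dx).
\]

\begin{lem}\label{lem:mix}
There is an absolute $c_0>0$ such that, for large even $T$ and $k+T\le N$, some event $M_k\in\F_{k+T}$ has the following properties.
\begin{itemize}
\item[(a)] On $M_k$, the function $K_{k+T-1}\cdots K_k\psi$ has oscillation at most $1$ whenever $|\psi|\le1$.
\item[(b)] If $\E[\sum_{j=k+1}^{k+T}e_j^2\mid\F_k]\le c_0T^2$, then $\PP(M_k\mid\F_k)\ge1/2$.
\end{itemize}
\end{lem}

\begin{proof}
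Put $L=k+T/2$, $T'=\lfloor10^{-4}T\rfloor$ and $I=\{L,\dots,L+2T'\}$. Define
\[
t^+=\min_{i\in I}t_i^+,\qquad t^-=\max_{i\in I}t_i^-,\qquad
\Omega=\max_{i\in I}|m_i-m_L|,\qquad\bar\Omega=\E[\Omega\mid\F_{k+T}].
\]
Let $M_k$ be the event $t^+-t^-+2\bar\Omega\le\sqrt{T/2}$.

(a) By the Brascamp--Lieb inequality \cite{BL}, a law that is log-concave relative to a unit-variance Gaussian satisfies $\Var(f)\le\E[f'^2]$. This applies to $K_i(y,\cdot)$, trivially so for a point mass. Also $(K_if)'(y)=\Cov_{K_i(y,\cdot)}(x,f(x))$. Consequently $K_i$ preserves monotonicity and does not increase Lipschitz constants, and
\[
((K_if)')^2\le K_i(f^2)-(K_if)^2\le K_i(f'^2),
\]
where the first inequality needs only that $f$ be bounded.

We use the standard interpolation proof of the reverse Poincar\'e inequality \cite{BGL}. Put $\psi_k=\psi$ and $\psi_{i+1}=K_i\psi_i$. For $k\le i<L$, the last display gives
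\[
(\psi_L')^2\le K_{L-1}\cdots K_i(\psi_i^2)-K_{L-1}\cdots K_{i+1}(\psi_{i+1}^2).
\]
The sum over $i$ telescopes, so $|\psi_L'|\le\sqrt{2/T}$.

Next put $f_L(y)=y$ and $f_{i+1}=K_if_i$. Each $f_i$ is nondecreasing and $1$-Lipschitz, and $\E[f_i(m_i)\mid\F_{k+T}]=\E[m_L\mid\F_{k+T}]$. Choose $i\in I$ with $t_i^+=t^+$. On $M_k$, for every $y$,
\[
f_{k+T}(y)\le f_i(t^+)\le\E[f_i(m_i)+t^+-m_i\mid\F_{k+T}]\le t^++\bar\Omega .
\]
Likewise $f_{k+T}\ge t^--\bar\Omega$. So $f_{k+T}$ has oscillation at most $\sqrt{T/2}$. Both functions $\sqrt{2/T}f_L\pm\psi_L$ are nondecreasing, and hence so are $\sqrt{2/T}f_{k+T}\pm\psi_{k+T}$. This proves (a).

(b) Condition on $\F_k$, and let $h=\sqrt{T'}$. Some $j\in(L+T',L+2T']$ has $\E[e_j^2]\le c_0T^2/T'$. Thus $\PP(|e_j|\ge h/2)\le q$, where $q=4c_0(T/T')^2$.

Let $A^+$ be the event that $t_i^+-m_i>h$ for all $i\in I$. Add $h/(j-L)$ to each of $v_{L+1},\dots,v_j$, keeping the public randomization fixed. On $A^+$ the messages up to stage $j$ are unchanged, so the new error is $e_j+h$. One of the two errors then has magnitude at least $h/2$. The likelihood ratio of the shifted noise has second moment $\exp(h^2/(j-L))\le3$. Hence $\PP(A^+)\le q+\sqrt{3q}\le1/8$ if $c_0$ is small. The same bound holds for the mirror-image event $A^-$.

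Outside $A^+\cup A^-$ we have $t^+-t^-+2\bar\Omega\le2h+2\Omega+2\bar\Omega$. Doob's inequality gives $\E[\Omega]\le3h$, so the right side has mean at most $14h$. It exceeds $\sqrt{T/2}$ with probability less than $1/4$. This proves (b).
\end{proof}

\paragraph{Step 1: an extremal history.} Suppose that $b^2\le T\le N/4$, put $\tau=c_0T/18$, and assume
\begin{equation}\label{eq:contra}
J^d\le\tau N/4 .
\end{equation}
We will deduce that $|b|N\le CT^{3/2}$. Define
\[
V_k=\E\Big[\sum_{j>k}e_j^2\,\Big|\,\G_k\Big],\qquad
Y_k=\E\Big[\sum_{j>k}e_j\,\Big|\,\G_k\Big],\qquad
W_k=\E[V_k\mid\F_k].
\]
Both $V_k$ and $Y_k$ are functions of $m_k$ and the public history, and $\E[Y_k\mid\F_k]=0$. The quantity
\[
r_k=\E\big[\,|V_k-W_k|+\sqrt\tau\,|Y_k|\;\big|\;\F_k\big]
\]
measures how far the encoder's forecasts are from the public ones. Let
\[
P_k=W_k-r_k/10-\tau(N/2-k)_+,\qquad \alpha=\min_{0\le k\le N}\essinf P_k .
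\]
Since $r_k\le2W_k+\sqrt{\tau NW_k}$, we have $W_k-r_k/10\ge-\tau N/320$. Thus $\alpha$ is finite, and $P_k\ge-\tau N/320$ for $k\ge N/2$. By \eqref{eq:contra}, $P_0\le-\tau N/4$. So the minimum is attained at some $k<N/2$. Fix this $k$. From now on, all expectations are conditional on the event $\{P_k\le\alpha+\tau\}\in\F_k$, which has positive probability.

Let $\varsigma$ be the first time $k+iT\le N$, $i\ge1$, at which $M_{k+(i-1)T}$ has occurred. If there is none, let $\varsigma=N$. This is a public stopping time with $\varsigma\ge k+T$. Put
\[
\ell=\E[\varsigma-k],\qquad \Delta=\sum_{k<j\le\varsigma}e_j^2,\qquad
Z=\Delta+W_\varsigma-\alpha-\tau(N/2-k),\qquad X=Z+\tau(\varsigma-k).
\]
From $P_\varsigma\ge\alpha$ and $\E[\Delta+W_\varsigma]=\E[W_k]$ we obtain
\begin{equation}\label{eq:X}
X\ge\Delta+r_\varsigma/10\ge0,\qquad \E[X]\le2\tau\ell+\E[r_k]/10 .
\end{equation}
In particular,
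\begin{equation}\label{eq:Z}
\E|Z|\le\E[X]+\tau\ell,\qquad
\sqrt\tau\;\E\sum_{k<j\le\varsigma}|e_j|\le\tfrac12(\E[X]+\tau\ell).
\end{equation}

\paragraph{Step 2: the continuation fluctuates little.} Let $\psi$ be a function of $m_k$ and the public history at stage $k$, with $|\psi|\le1$. Let $R$ be either $V_\varsigma-W_\varsigma$ or $Y_\varsigma$. If $\varsigma=N$, then $R=0$. Otherwise, Lemma~\ref{lem:mix}(a) shows that $\E[\psi\mid\F_\varsigma,m_\varsigma]$ is within $1/2$ of an $\F_\varsigma$-measurable variable. As $\E[R\mid\F_\varsigma]=0$, we get $|\E[\psi R]|\le\frac12\E|R|$.

Taking $\psi=\mathrm{sign}(V_k-W_k)$ gives
\[
\E|V_k-W_k|=\E\big[(\psi-\E[\psi\mid\F_k])Z\big]+\E[\psi(V_\varsigma-W_\varsigma)]
\le2\E|Z|+\tfrac12\E|V_\varsigma-W_\varsigma|.
\]
Taking $\psi=\mathrm{sign}(Y_k)$ gives $\E|Y_k|\le\E\sum_{k<j\le\varsigma}|e_j|+\frac12\E|Y_\varsigma|$. Together with \eqref{eq:X} and \eqref{eq:Z}, these yield
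\[
\E[r_k]\le\tfrac52(\E[X]+\tau\ell)+\tfrac12\E[r_\varsigma]\le\tfrac{15}2\E[X]+\tfrac52\tau\ell .
\]
Substituting in \eqref{eq:X}, we find $\E[X]\le9\tau\ell$.

By Lemma~\ref{lem:mix}(b), every complete window of length $T$, starting at a time $k'$, satisfies
\[
1\le2\,\PP(M_{k'}\mid\F_{k'})+\frac1{c_0T^2}\,\E\Big[\sum_{j=k'+1}^{k'+T}e_j^2\,\Big|\,\F_{k'}\Big].
\]
Sum over the complete windows with $k'=k+iT<\varsigma$, and allow for one incomplete window. This gives $\ell\le3T+\E[\Delta]/(c_0T)\le3T+\ell/2$, so $\ell\le6T$. Hence
\begin{equation}\label{eq:small}
\E|Z|+\E|V_\varsigma-W_\varsigma|\le CT^2,\qquad
\E\sum_{k<j\le\varsigma}|e_j|+\E|Y_\varsigma|\le CT^{3/2}.
\end{equation}

\paragraph{Step 3: incentives require large fluctuations.} Apply Lemma~\ref{lem:identity} with $\chi=\sin$, with $a_i=T^{-1/2}$ for $k<i\le k+T$, and with $a_i=0$ afterwards. Write $\xi=\sin S$. Then $\E[\xi]=0$, $|H_j|\le\sqrt T$ and $\E[\theta_i]=\exp(-1/2)$. The variables $\xi$ and $H_j$ are $\G_\varsigma$-measurable, and $H_j$ does not depend on $j$ for $j\ge k+T$. Expanding \eqref{eq:identity} gives
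\[
2b\sum_{j>k}\E[H_j]=2\,\E\sum_{j>k}(H_j+b\xi)e_j-\E\big[\xi\,(Z+V_\varsigma-W_\varsigma)\big].
\]
Split the sum on the right at $\varsigma$. By \eqref{eq:small} and $|b|\le\sqrt T$, the right side has magnitude at most $CT^2$. Since $N-k-T\ge N/4$, the left side has magnitude at least $c|b|N\sqrt T$. Thus $|b|N\le CT^{3/2}$.

Finally, let $T$ be an even integer nearest to $c_1(|b|N)^{2/3}$, with $c_1$ so small that this inequality fails. For large $N$, all requirements on $T$ are met. So \eqref{eq:contra} is false, and $J^d>c_0TN/72$. \hspace*{\fill}$\square$

\section{Proof of Theorem~\ref{thm:walk}(ii)}\label{app:upper}

The encoder will report the source every $T$ stages, clipped to a window around his previous report. After each report, a public lottery may end communication, with odds chosen to remove the gain from lying.

Let $A$ be a large absolute constant. All $O(\cdot)$ and $o(1)$ terms below refer to $A\to\infty$ and are uniform in every other variable.

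\paragraph{Step 1: reduction to rounds.} Let $T=\lceil(A^5|b|N/\sigma)^{2/3}\rceil$ and $B=\lfloor N/T\rfloor-1$, so that $B\ge2$ for large $N$. Messages are used only at the stages $T,2T,\dots,BT$, which we call {\it rounds}. The decoder plays $0$ before the first round and holds his action between rounds.

Measure the source in units of $\sigma\sqrt T$ and costs in units of $\sigma^2T^2$. We obtain a game with $B$ rounds, standard Gaussian increments, and bias $\beta=b/(\sigma\sqrt T)$, where
\begin{equation}\label{eq:beta}
|\beta|B\le A^{-5}.
\end{equation}
Every round has weight $1$, except that the last has a weight $\omega\in[1,2]$. After dropping terms he cannot affect, the encoder's cost per unit weight is $(m-u)^2+2\beta u$. In equilibrium $\E[u]=0$, so his expected total is the distortion of the reduced game.

The noise between rounds adds $O(\sigma^2NT)$ to the original distortion. It therefore suffices to find an equilibrium of the reduced game with convex bins and expected total $O(B)$.

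\paragraph{Step 2: states and beliefs.} A {\it state} $s$ consists of an anchor $\kappa$, which is the previous report, and a law for the previous source value. In a {\it point} state this law is $\delta_\kappa$. In an {\it upper} or {\it lower} state it is the law of $\kappa+\zeta$ or $\kappa-\zeta$, respectively, where $\zeta$ has a positive smooth density $f$ on $[0,\infty)$ with
\begin{equation}\label{eq:class}
A-\frac1{1+z}\le-\frac{f'(z)}{f(z)}\le A+2+z .
\end{equation}
The {\it window} of $s$ is $[t^-(s),t^+(s)]$, where $t^\pm=\kappa\pm A$ for a point state and $t^\pm=\kappa\pm(A+1)$ otherwise. The initial state is the point state at $0$. Let $\eta_s$ be the mean of the law minus the anchor. Comparison with exponential and Gaussian tails shows that upper and lower states have
\begin{equation}\label{eq:eta}
\frac1{A+3}\le|\eta_s|\le\frac1{A-1}.
\end{equation}

The encoder is to send the point $x$ of the window that is nearest to $m$. The decoder likewise projects any message onto the window. An interior report leads to a point state. We check that the report $t^+$ leads to an upper state; the case of $t^-$ is symmetric.

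Take $\kappa=0$, let $\bar f$ be the density of the current value $m$, and let $m_-$ be the previous value. At $y=t^++z$ with $z\ge0$, we have
\[
-\bar f'(y)/\bar f(y)=y-\E[m_-\mid m=y].
\]
From a point state, this equals $A+z$. From a lower state, the likelihood is increasing in $m_-\le0$, so $-1\le\eta_s\le\E[m_-\mid m=y]\le0$. In both cases \eqref{eq:class} holds.

From an upper state, $\E[m_-\mid m=y]\ge0$ gives the upper bound in \eqref{eq:class}. By the lower bound in \eqref{eq:class}, the previous law is dominated in likelihood ratio by the density proportional to $(1+z)\exp(-Az)$. That density therefore maximizes $\E[m_-\mid m=y]$. For it, with $w=y-A=1+z$,
\[
\bar f(y)\propto \exp(-Ay)\big((1+w)\Phi(w)+\phi(w)\big),\qquad
-\frac{\bar f'(y)}{\bar f(y)}=A-\frac{\Phi(w)+\phi(w)}{(1+w)\Phi(w)+\phi(w)}\ge A-\frac1w ,
\]
because $(w-1)\phi(w)\le\Phi(w)$. So \eqref{eq:class} is preserved.

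\paragraph{Step 3: the induction claim.} When $n$ rounds remain, let $\nu_n=n-2+\omega$ be the total weight after the current round. Put
\[
w_n=\omega-A^{-2}+(n-2)(A-2)^{-2}.
\]
For $2\le n\le B$ and each state $s$, we construct policies for the last $n$ rounds in which the actions are conditional means and the encoder's play is optimal for every current value $m$. His optimal cost will be
\[
w_n+2\beta(1+\nu_n)\kappa+U_n(m;s),
\]
where $U_n$ has the following properties.
\begin{itemize}
\item[(I)] $U_n=0$ on the window, and $-4A^{-2}\le U_n(m;s)\le10\exp(|m-\kappa|-A)$ everywhere.
\item[(II)] If $t^+(s)\ge t^+(s')+1$ and $m\ge t^-(s)$, then $U_n(m;s)\le U_n(m;s')+1/10$. The mirror-image statement also holds.
\end{itemize}
For $n=B$, property (I) gives an expected total of $O(B)$, as required.

A report $x$ in the window leads to a state $s_x$ with anchor $x$. Write $\eta=\eta_{s_x}$; the decoder plays $u=x+\eta$. With $v$ standard normal, define
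\[
\Psi_{s_x}(m)=\E[U_{n-1}(m+v;s_x)]\quad(n\ge3),\qquad \Psi_{s_x}=0\quad(n=2).
\]
We abbreviate this to $\Psi_x$, and put $z=m-x$. By (I) at level $n-1$,
\begin{equation}\label{eq:Psi}
\Psi_x\ge-4A^{-2},\qquad |\Psi_x(m)|+|\Psi_x'(m)|+|\Psi_x''(m)|\le C\exp(|z|-A).
\end{equation}
Moreover, if $s$ is an upper state with anchor at most $m$, and $t^+(s)\ge t^+(s')+1$, then
\begin{equation}\label{eq:cmp}
\Psi_s(m)\le\Psi_{s'}(m)+1/5 .
\end{equation}
Indeed, (II) applies when $m+v\ge t^-(s)$. On the complementary event $v<-A$, and $m+v$ is within $|v|$ of the anchor of $s$. By (I), this event contributes at most $o(1)$.

\paragraph{Step 4: the lotteries.} We choose the lottery after report $x$ so that an encoder with $m=x$ has cost exactly $w_n+2\beta(1+\nu_n)\kappa$. Let $L_x(m)$ be the cost of reporting $x$ in excess of this number. We claim that this is possible, and that
\begin{equation}\label{eq:L}
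L_x(m)=a(z^2-2\eta z)+\Psi_x(m)-\Psi_x(x)+R_x(m),
\end{equation}
where $a=1+\omega$ for $n=2$, $a=1$ for $n\ge3$, and
\begin{equation}\label{eq:R}
|R_x(m)|\le CA^{-2}|z|\ \ \text{for }x=t^\pm,\qquad
R_x(m)\ge-CA^{-2}\min(z^2,|z|)\ \ \text{for interior }x .
\end{equation}

{\it The case $n=2$.} The last source value, centered at $x$, has a density that tends to $\phi$ in $L^1((1+|y|)dy)$ as $A\to\infty$, uniformly over states. For a threshold $t$, let $u_\pm(t)$ be the two centroids. For the standard normal law, $t-(u_-(t)+u_+(t))/2$ vanishes at $0$ with derivative $1-2/\pi>0$. By the intermediate value theorem and \eqref{eq:beta}, the last round therefore has a two-bin equilibrium with actions $u_\pm=x\pm\sqrt{2/\pi}+o(1)$.

Play this equilibrium with probability $p$, and babble otherwise. The cost of report $x$ is $(1+\omega)((m-u)^2+2\beta u)+\omega-p\Gamma(m)$, where
\[
\Gamma(m)=\omega\,\E\Big[(m+v-u)^2+2\beta u-\min_\pm\big((m+v-u_\pm)^2+2\beta u_\pm\big)\Big].
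\]
The integrand is a maximum of two affine functions of $m+v$ with bounded slopes. So $\Gamma'$ and $\Gamma''$ are $O(1)$, and $\Gamma(x)=2\omega/\pi+o(1)$. For interior $x$, the centroid conditions give $\Gamma'(x)=0$. The required probability solves
\[
p\,\Gamma(x)=A^{-2}+(1+\omega)\big(\eta^2+2\beta(u-\kappa)\big),
\]
so $0<p=O(A^{-2})$. Then \eqref{eq:L} and \eqref{eq:R} hold with $R_x(m)=-p(\Gamma(m)-\Gamma(x))$.

{\it The case $n\ge3$.} With probability $p$, babble in all later rounds. Otherwise use the policies already constructed for $s_x$. The cost of report $x$ is
\[
(m-u)^2+2\beta u+w_{n-1}+2\beta\nu_nx+\Psi_x(m)+p\,\Gamma(m),
\]
where the extra cost of babbling is now
\[
\Gamma(m)=\nu_n\big((m-u)^2+2\beta\eta\big)+\tfrac12(n-1)(n-2)+\omega(n-1)-w_{n-1}-\Psi_x(m).
\]
In particular, $\Gamma(x)\ge n^2/10$.

Describe a continuation policy of the encoder as a function of the later noise and lotteries. For a fixed such policy, his cost from the next round on, at source value $y$, is $\nu_n(y-x)^2$ plus an affine function of $y$. Its slope is $O(n^2A)$, because all actions lie within $n(A+2)$ of $x$. Taking the infimum shows that $U_{n-1}(y;s_x)-\nu_n(y-x)^2$ is concave and $O(n^2A)$-Lipschitz. Hence $\Gamma$ is convex and $O(n^2A)$-Lipschitz.

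The same representation shows that, for almost all $y$, $U_{n-1}'(y;s_x)$ is twice the expected weighted sum of the errors under the prescribed play. For interior $x$, the law of $x+v$ is the decoder's belief about $y$, so these errors have mean zero. Thus $\Psi_x'(x)=0$ and $\Gamma'(x)=0$.

By \eqref{eq:beta} and \eqref{eq:Psi}, the required probability solves
\[
p\,\Gamma(x)=(A-2)^{-2}-\eta^2-\Psi_x(x)-2\beta\eta-2\beta(1+\nu_n)(x-\kappa)
=(A-2)^{-2}-\eta^2+O(A^{-4}).
\]
By \eqref{eq:eta}, the right side is positive and $O(A^{-2})$, so $p\in(0,1)$. For $x=t^\pm$ it is $O(A^{-3})$, so $p=O(A^{-3}n^{-2})$. Now \eqref{eq:L} holds with $R_x(m)=p(\Gamma(m)-\Gamma(x))$. The Lipschitz bound gives \eqref{eq:R} for $x=t^\pm$, and convexity gives $R_x\ge0$ for interior $x$.

\paragraph{Step 5: the prescribed report is optimal.} From \eqref{eq:Psi}, $\Psi_x(m)-\Psi_x(x)\ge-CA^{-2}|z|$: use the derivative bound for $|z|\le A/2$, and the lower bound otherwise. For interior $x$ we may replace $|z|$ by $\min(z^2,|z|)$, since $\Psi_x'(x)=0$. With \eqref{eq:eta}, \eqref{eq:L} and \eqref{eq:R}, it follows that
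\begin{equation}\label{eq:wrong}
L_x(m)\ge\max\{0,\ az^2-CA^{-2}|z|\}
\end{equation}
if $x$ is interior, if $x=t^+\ge m$, or if $x=t^-\le m$. For $m$ in the window, $L_m(m)=0$. So the truthful report is optimal there, and $U_n=0$.

By symmetry it remains to treat $m>t^+$. Now write $z=m-t^+$, and let $x\ne t^+$, so that $m-x\ge z$. If $z\le A/2$, then \eqref{eq:Psi}, \eqref{eq:L} and \eqref{eq:wrong} give
\[
L_{t^+}(m)\le az^2-z/A\le L_x(m).
\]
If $z>A/2$, then
\[
L_{t^+}(m)\le az^2-z/A+\Psi_{t^+}(m)+o(1),\qquad
L_x(m)\ge az^2-CA^{-2}z+\Psi_x(m)-o(1).
\]
The window after a clipped report is wider, so its upper edge after $t^+$ exceeds its upper edge after $x$ by at least $1$. Hence \eqref{eq:cmp} applies, and $L_x(m)-L_{t^+}(m)\ge1/2-1/5-o(1)>0$. In both cases the report $t^+$ is optimal, and $U_n(m;s)=L_{t^+}(m)$.

\paragraph{Step 6: closing the induction.} For $z=m-t^+>0$, the estimates above give
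\[
az^2-(2a\eta+CA^{-2})z\le U_n(m;s)\le3z^2+C\exp(z-A).
\]
As $a\le3$, the left side is at least $-4A^{-2}$. The right side is at most $10\exp(z)$, and $z\le|m-\kappa|-A$. The case $m<t^-$ is symmetric, so (I) holds.

If $m$ lies in the window of $s$, then (II) follows from (I). Otherwise put $z=m-t^+(s)>0$ and $z'=m-t^+(s')\ge z+1$. The clipped reports lead to upper states $\tilde s$ and $\tilde s'$ whose upper edges again differ by at least $1$. By \eqref{eq:L},
\[
U_n(m;s)\le az^2+\Psi_{\tilde s}(m)+o(1),\qquad
U_n(m;s')\ge a(z'^2-3z'/A)+\Psi_{\tilde s'}(m)-o(1).
\]
Since $z'^2-3z'/A\ge z^2+1-3/A$, inequality \eqref{eq:cmp} gives $U_n(m;s)\le U_n(m;s')$. The mirror image is proved in the same way, because only $|\beta|$ entered the estimates. So (II) holds.

Only finitely many states are reached up to translation, and the construction can be made to commute with translation. The policies are therefore Borel. Every bin is a point, a half-line or the whole line. \hspace*{\fill}$\square$

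\end{document}
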